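\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathtools,hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mK}{\mathbf{K}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mT}{\mathbf{T}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mY}{\mathbf{Y}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\mGa}{\boldsymbol{\Gamma}}
\newcommand{\mSi}{\boldsymbol{\Sigma}}
\newcommand{\eqdef}{\coloneqq}
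\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\Trace}{Trace}

\begin{document}

\title{The exact worst-case residual over the span of random sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gazagnadou, Ibrahim and Gower showed that $t$ steps of sketch-and-project with momentum bring the expected normalized squared residual of a positive definite system below $4/t$. We determine how far this guarantee can be improved when the sketches are i.i.d.\ and the dimension is unrestricted.
Firstly, we consider all methods that move only along the sketched directions, which covers every choice of step size, momentum and acceleration. For arbitrary sketches, we compute the best worst-case guarantee of such methods \emph{exactly}, for every $t$ and every lower bound $\rho$ on the linear rate parameter. For $\rho=0$ it lies between $\sigma/(4t+2)$ and $\sigma/(4t)$, where $\sigma=1.66168\ldots$ is Somos' quadratic recurrence constant. The lower bound comes from an explicit system indexed by the vertices of a hypercube. It is matched by storing all the sketches and minimizing the residual over their span.
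Secondly, for single column sketches, and for coordinate descent in particular, we show that the best guarantee is asymptotically $0.40237\ldots/t$, and we find the limiting curve that joins this rate to the linear one.
Finally, we let a method know the matrix and leave the span, but read the right-hand side only through finitely supported single column sketches. The best guarantee is then asymptotically $1/(et)$.
\end{abstract}

\section{Introduction}

Consider the linear system
\begin{equation}\label{eq:Axb}
\mA w=b\enspace,
\end{equation}
where $\mA\in\R^{m\times m}$ is symmetric positive definite, and let $w^*$ be its solution. Ridge regression leads to~\eqref{eq:Axb} with $\mA=\mX^\top\mX+\lambda\mI$ and $b=\mX^\top y$. Every positive definite system arises in this way, as one sees by taking $0<\lambda<\lambda_{\min}(\mA)$.

The sketch-and-project method~\cite{GR15} fixes a positive definite matrix $\mW$ and draws i.i.d.\ sketches $\mS_1,\mS_2,\ldots\in\R^{m\times\tau}$ from a distribution $\cD$. With momentum, and with $w^{-1}=w^0$, its iterates are
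\begin{equation}\label{eq:mom}
w^{k}=w^{k-1}-\gamma_k\mW^{-1}\mA\mH_{\mS_k}(\mA w^{k-1}-b)+\beta_k(w^{k-1}-w^{k-2})\enspace,
\end{equation}
where $\mH_\mS\eqdef\mS(\mS^\top\mA\mW^{-1}\mA\mS)^\dagger\mS^\top$. The \texttt{RidgeSketch} solver of Gazagnadou, Ibrahim and Gower~\cite{GIG21} uses $\mW=\mA$. Their main theoretical result~\cite[Corollary~6.3]{GIG21} is a schedule $(\gamma_k,\beta_k)$ for which
\begin{equation}\label{eq:GIG}
\E[\err(w^t)]\le\frac4t\enspace,\qquad\text{where}\quad
\err(w)\eqdef\lambda_{\min}(\E[\mH_\mS])\,\frac{\norm{\mA w-b}^2}{\norm{w^0-w^*}_\mW^2}\enspace.
\end{equation}
They go on to ask when this bound beats the classical linear rate, and they test other schedules and an accelerated method numerically. All of these methods stay in the span of the directions supplied by the sketches. This suggests the following goal.

\begin{quote}
{\bf Main objective:} Find the smallest number that can replace $4/t$ in~\eqref{eq:GIG} for some method that moves along the sketched directions, and find the systems that force it.
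\end{quote}

We compute this number for every $t$. It is $1/F_0$, where
\begin{equation}\label{eq:rec0}
F_t=1\qquad\text{and}\qquad F_n=1+2\sqrt{\frac{t-n}{n+1}\,F_{n+1}}\quad\text{for }n=t-1,\ldots,0\enspace.
\end{equation}
As $t$ grows, $t/F_0$ tends to $\sigma/4$, where
\[
\sigma\eqdef\sqrt{1\sqrt{2\sqrt{3\cdots}}}=\prod_{j\ge1}j^{2^{-j}}=1.66168\ldots
\]
is Somos' quadratic recurrence constant~\cite{Fin03}. So, asymptotically, the bound~\eqref{eq:GIG} can be improved by a factor of $16/\sigma\approx9.63$ and no more. Table~\ref{tab} lists this result together with two other sharp constants.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\hline
Methods & Sketches & Constant & Source\\
\hline
momentum~\eqref{eq:mom} & any & $\le4$ & \cite{GIG21}\\
no momentum, last iterate & any & $\le3$ & \cite{DD26b}\\
no momentum, averaged iterate & any & $\le1$ & \cite{LR20,DD26a}\\
\hline
best in the span & any & $\sigma/4=0.41542\ldots$ & Corollary~\ref{cor:regimes}\\
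best in the span & single column & $c_*=0.40237\ldots$ & Theorem~\ref{thm:single}\\
best that sees $b$ only via $\mS_k^\top b$ & single column, finite support & $1/e=0.36787\ldots$ & Theorem~\ref{thm:info}\\
\hline
\end{tabular}
\caption{The worst-case value of $t\cdot\E[\err(w^t)]$ as $t\to\infty$. The last three entries are exact.}
\label{tab}
\end{table}

These results have two limitations. The dimension of our hard systems grows with $t$, as is usual in oracle complexity. Also, the methods that attain the bounds cost more than~\eqref{eq:mom}, and we do not claim that any momentum schedule attains them.

Section~\ref{sec:background} reviews earlier work, and Section~\ref{sec:span} defines the class of methods. Section~\ref{sec:exact} contains the hard system and the matching upper bound. We turn to single column sketches in Section~\ref{sec:single}, and to methods that leave the span in Section~\ref{sec:info}.

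\section{Background and contributions}
\label{sec:background}

\paragraph{Sublinear rates.}
Richt\'arik and Tak\'a\v{c}~\cite{RT20} interpreted sketch-and-project as stochastic gradient descent. From this viewpoint, the averaged iterate satisfies~\eqref{eq:GIG} with constant $1$ in place of $4$, see~\cite{LR20} and~\cite[Section~2.4]{DD26a}. Momentum was used in~\cite{GIG21} to obtain a $1/t$ rate for the last iterate. Derezi\'nski and Dong~\cite{DD26b} have since proved the bound $3/(t+1)$ for the last iterate without momentum. The order $1/t$ is known to be optimal, see~\cite{BBG20,DD26b}. The best lower bound on the constant that we know of is the elementary one: coordinate descent on $\mA=\mI_{t+1}$ misses a given coordinate with probability at least $1/e$.

\smallskip\noindent\emph{Contributions.}
We close the gap between $1/e$ and $1$ for methods that stay in the span. Neither value is the right one, and block sketches turn out to be strictly harder than single columns.

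\paragraph{Lower bounds.}
For deterministic methods, exact worst-case complexities are known for linear equations~\cite{Nem92} and for smooth convex minimization~\cite{KF16,Dro17}. For randomized solvers, Strohmer and Vershynin~\cite{SV09} showed that their rate for the Kaczmarz method is sharp up to a constant. The lower bounds for stochastic momentum in~\cite{KNJK18,MMNK26} concern constant parameters and also hold up to a constant.

\smallskip\noindent\emph{Contributions.}
Our lower bound for general sketches is exact for each $t$. It holds with probability close to one, and for all points of the span simultaneously. It therefore covers iteration dependent and adaptive parameters, as well as the accelerated methods of~\cite{Tu17,GHRS18}. This does not contradict their accelerated rates, which depend on a second parameter of $\cD$.

\paragraph{Sublinear or linear convergence.}
Sketch-and-project also converges at a linear rate $(1-\rho)^t$~\cite{GR15}. For coordinate descent, \cite[Corollary~7.3]{GIG21} gives a range of precisions in which~\eqref{eq:GIG} is the better of these two upper bounds.

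\smallskip\noindent\emph{Contributions.}
We compute the optimal guarantee as a function of both $t$ and $\rho$, and we locate the exact point at which a lower bound on $\rho$ begins to help.

\paragraph{Expected projections.}
For a determinantal point process, the expected projection onto the sampled vectors is given by a resolvent~\cite{MDK20}. Derezi\'nski and Yang~\cite{DY24} transfer this to uniform sampling after a Hadamard transform, at the cost of logarithmic oversampling. Matrix recursions for expected residuals are used to analyze randomly pivoted Cholesky~\cite{CETW25}, where the sampling is adaptive, and Kalman filters with lost observations~\cite{Sin04}.

\smallskip\noindent\emph{Contributions.}
Our single column results rest on a resolvent bound for independent sampling that loses no constant factor (Lemma~\ref{lem:poisson}). Its proof is a continuous time recursion of the kind just mentioned. Its sampling rates are given by a matrix logarithm, much as in the domination theorem of Lyons and Steif~\cite{LS03} for stationary determinantal processes.

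\section{Span methods}
\label{sec:span}

A \emph{problem} consists of $\mA$, $b$, $\mW$, $\cD$ and $w^0\ne w^*$, such that $\E[\mH_\mS]\succ0$. Let
\[
\mP_\mS\eqdef\mW^{-1/2}\mA\mH_\mS\mA\mW^{-1/2}\qquad\text{and}\qquad\mZ\eqdef\E[\mP_\mS]\enspace.
\]
The matrix $\mP_\mS$ is the orthogonal projector onto $\Range(\mW^{-1/2}\mA\mS)$, and so $0\prec\mZ\preceq\mI$. The parameter in the linear rate of~\cite{GR15} and~\cite[Theorem~5.1]{GIG21} is $\lambda_{\min}(\mZ)$.

\begin{definition}
A {\bf span method} is any rule that, after $t$ sketches, outputs a point of
\[
\cK_t\eqdef w^0+\sum_{k=1}^t\Range(\mW^{-1}\mA\mS_k)\enspace.
\]
The {\bf minimal residual iterate} $\widehat w^t$ is the minimizer of $\norm{\mA w-b}$ over $\cK_t$. For $\rho\in[0,1)$, we let $R_t(\rho)$ be the supremum of $\E[\err(\widehat w^t)]$ over all problems with $\lambda_{\min}(\mZ)\ge\rho$, of any dimension and sketch size.
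\end{definition}

By induction, \eqref{eq:mom} is a span method however its parameters are chosen, and so are Algorithms~1--3 of~\cite{GIG21}. The iterate $\widehat w^t$ solves a least squares problem in $t\tau$ unknowns, and it requires no knowledge of $\cD$ or $\rho$. Since no span method has a smaller residual, $R_t(\rho)$ is the best worst-case guarantee that a span method can have.

We will work with the variable $x=\mW^{1/2}(w-w^*)$, and by scaling we assume in all upper bounds that $\norm{x^0}=1$. Write $\mP_k\eqdef\mP_{\mS_k}$ and $V_t\eqdef\sum_{k\le t}\Range(\mP_k)$. Then $w\in\cK_t$ if and only if $x\in x^0+V_t$.

\begin{lemma}\label{lem:reform}
For every $w$ we have $\err(w)\le\norm{x}_\mZ^2$, with equality when $\E[\mH_\mS]$ is a multiple of $\mI$. Consequently, if $\mQ_t$ is the orthogonal projector onto $(\mZ^{1/2}V_t)^\perp$, then
\begin{equation}\label{eq:reform}
\err(\widehat w^t)\le\norm{\mQ_t\mZ^{1/2}x^0}^2\enspace.
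\end{equation}
\end{lemma}
\begin{proof}
Since $\mA\mW^{-1/2}x=\mA w-b$, we have $\norm{x}_\mZ^2=\norm{\mA w-b}_{\E[\mH_\mS]}^2$, which gives the first claim. The minimum of $\norm{\mZ^{1/2}x}^2$ over $x\in x^0+V_t$ is the right-hand side of~\eqref{eq:reform}.
\end{proof}

\section{Exact convergence theory}
\label{sec:exact}

Fix $t\ge1$ and $\rho\in[0,1)$. Define $F_t\eqdef1$ and
\begin{equation}\label{eq:rec}
F_n\eqdef\min_{\theta\in(0,1),\ \theta\ge\rho}\left\{\frac1\theta+\frac{t-n}{n+1}\,\frac{\theta}{1-\theta}\,F_{n+1}\right\}\quad\text{for }n=t-1,\ldots,0\enspace.
\end{equation}
Because $1/\theta=1+(1-\theta)/\theta$, this reduces to~\eqref{eq:rec0} when $\rho=0$. Unrolling~\eqref{eq:rec} with $\binom{t}{n+1}=\binom tn\frac{t-n}{n+1}$ gives
\begin{equation}\label{eq:unrolled}
F_0=\inf\left\{\sum_{n=0}^t\binom tn\frac1{\theta_n}\prod_{j<n}\frac{\theta_j}{1-\theta_j}\ :\ \theta_0,\ldots,\theta_{t-1}\in(\rho,1),\ \theta_t=1\right\}\enspace.
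\end{equation}
We now prove that $R_t(\rho)=1/F_0$.

\subsection{A hard system on the hypercube}

Our system has $t+1$ levels of unknowns, and all of the initial error is on level $0$. Below the top level, a sketch can remove error from level $n$ only by pushing some of it to new unknowns on level $n+1$. Each level has its own eigenvalue, and~\eqref{eq:unrolled} describes the worst choice of these eigenvalues.

\begin{theorem}[Lower bound]\label{thm:lower}
For every $\epsilon\in(0,1)$ there is a problem with $\mW=\mA$, a finitely supported $\cD$ and $\lambda_{\min}(\mZ)\ge\rho$ such that, with probability at least $1-\epsilon$,
\[
\err(w)\ge\frac{1-\epsilon}{F_0}\qquad\text{for all }w\in\cK_t\enspace.
\]
\end{theorem}
\begin{proof}
Take $\theta_0,\ldots,\theta_t$ as in~\eqref{eq:unrolled} and an integer $M>t$. We index the coordinates by the subsets $T\subset\{1,\ldots,M\}$ with $|T|\le t$, and write $e_T$ for the coordinate vectors. For $i\in\{1,\ldots,M\}$, a sign $\xi\in\{-1,1\}$ and such a set $T$ with $i\notin T$, let
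\[
a_{T}^{i,\xi}\eqdef\sqrt{\theta_{|T|}}\;e_T+\xi\sqrt{1-\theta_{|T|}}\;e_{T\cup\{i\}}\enspace.
\]
The second term is absent when $|T|=t$, since $\theta_t=1$. For fixed $(i,\xi)$ these unit vectors have disjoint supports. Let $\mB_{i,\xi}$ be the matrix that has them as columns, so that $\mP_{i,\xi}\eqdef\mB_{i,\xi}\mB_{i,\xi}^\top$ is an orthogonal projector.

Draw $(i,\xi)$ uniformly and set $\mA\eqdef\E[\mP_{i,\xi}]$. Averaging over $\xi$ removes the off-diagonal entries. If $|T|=n$, the diagonal entry of $\mP_{i,\xi}$ at $T$ is $\theta_n$ when $i\notin T$, and $1-\theta_{n-1}$ when $i\in T$. Thus $\mA$ is diagonal, and its entry on level $n$ is
\[
d_0=\theta_0\enspace,\qquad d_n=\left(1-\frac nM\right)\theta_n+\frac nM(1-\theta_{n-1})\quad\text{for }n\ge1\enspace.
\]
In particular $d_n\to\theta_n$ as $M\to\infty$, and all $d_n$ exceed $\rho$ for large $M$.

Let $\mW=\mA$ and $\mS=\mA^{-1/2}\mB_{i,\xi}$. Then $\mS^\top\mA\mS=\mI$ and $\mH_\mS=\mA^{-1/2}\mP_{i,\xi}\mA^{-1/2}$. It follows that $\mP_\mS=\mP_{i,\xi}$, $\mZ=\mA$ and $\E[\mH_\mS]=\mI$. Finally let $w^0=0$ and $b=-\mA^{1/2}e_\emptyset$, so that $x^0=e_\emptyset$.

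With probability at least $1-t^2/M$, the $t$ sketches have distinct indices. On this event, let $C$ be the set of these indices and let $\xi_i$ be the sign drawn with $i\in C$. Define a vector $z$ by
\[
z_T\eqdef\prod_{i\in T}(-\xi_i)\prod_{j<|T|}\sqrt{\frac{\theta_j}{1-\theta_j}}\quad\text{if }T\subset C\enspace,\qquad z_T\eqdef0\quad\text{otherwise}\enspace.
\]
We claim that $z\perp V_t$. Let $i\in C$ and $i\notin T$. If $T\not\subset C$, then $z$ vanishes on the support of $a_T^{i,\xi_i}$. If $T\subset C$, then $n=|T|<t$ and $\sqrt{1-\theta_n}\,z_{T\cup\{i\}}=-\xi_i\sqrt{\theta_n}\,z_T$. In both cases $\langle z,a_T^{i,\xi_i}\rangle=0$, which proves the claim.

Hence every $x\in x^0+V_t$ satisfies $\langle z,x\rangle=z_\emptyset=1$. Lemma~\ref{lem:reform} and the Cauchy--Schwarz inequality give, for all $w\in\cK_t$,
\[
\err(w)=\norm{x}_\mZ^2\ge\frac1{\norm{z}_{\mZ^{-1}}^2}=\left(\sum_{n=0}^t\binom tn\frac1{d_n}\prod_{j<n}\frac{\theta_j}{1-\theta_j}\right)^{-1}\enspace.
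\]
To conclude, choose the $\theta_n$ nearly optimal in~\eqref{eq:unrolled}, and then take $M$ large.
\end{proof}

The functions $\frac12\norm{\mP_{i,\xi}x}^2$ are $1$-smooth convex quadratics with a common minimizer. So this example also limits stochastic gradient methods that stay in the span of their gradients, even if they make many passes over their $t$ samples.

\subsection{The matching upper bound}

The proof above used one vector $z\perp V_t$ that correlates with $x^0$. We now show that no problem admits a better such vector on average. The role of the levels is played by the terms of the Hoeffding decomposition~\cite{Hoe48,ES81}.

\begin{theorem}[Upper bound]\label{thm:upper}
Every problem with $\lambda_{\min}(\mZ)\ge\rho$ satisfies $\E[\err(\widehat w^t)]\le1/F_0$. Consequently
\[
R_t(\rho)=\frac1{F_0}\enspace.
\]
\end{theorem}
\begin{proof}
Let $z\eqdef\mZ^{1/2}\mQ_t\mZ^{1/2}x^0$. This is a bounded symmetric function of $\mP_1,\ldots,\mP_t$. It is orthogonal to $V_t$, so $\mP_kz=0$ for all $k\le t$. Moreover,
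\begin{equation}\label{eq:Edef}
\mathcal E\eqdef\E\norm{\mQ_t\mZ^{1/2}x^0}^2=\E\norm{z}_{\mZ^{-1}}^2=\langle\E z,x^0\rangle\le\norm{\E z}\enspace.
\end{equation}

Let $\E_k$ denote the expectation over $\mP_k$ alone. The operators $\E_k$ are commuting orthogonal projections for the inner product $\E[u^\top\mZ^{-1}v]$ on random vectors. Expanding $z=\prod_k\big(\E_k+(1-\E_k)\big)z$ therefore writes $z$ as a sum of $2^t$ orthogonal terms. By symmetry, each term with $n$ factors of the form $1-\E_k$ has the same distribution as
\[
h_n\eqdef(1-\E_1)\cdots(1-\E_n)\,\E_{n+1}\cdots\E_t\,z\enspace,
\]
which depends only on $\mP_1,\ldots,\mP_n$. Thus $h_0=\E z$ and
\begin{equation}\label{eq:hoeffding}
\mathcal E=\sum_{n=0}^t\binom tn\E\norm{h_n}_{\mZ^{-1}}^2\enspace.
\end{equation}
If $\mZ v=v$, then $\mP_1v=v$ almost surely, and so $v$ is almost surely orthogonal to $z$ and to every $h_n$. The vectors $h_n$ therefore lie in the span of the eigenvectors of $\mZ$ with eigenvalue less than one. We take the inverse of $\mI-\mZ$ on that subspace.

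Fix $n<t$ and consider
\[
u\eqdef h_n+h_{n+1}=(1-\E_1)\cdots(1-\E_n)\,\E_{n+2}\cdots\E_t\,z\enspace.
\]
None of these operators integrates over $\mP_{n+1}$, so $\mP_{n+1}z=0$ implies $\mP_{n+1}u=0$. We also have $\E_{n+1}h_{n+1}=0$, and hence $\E_{n+1}u=h_n$. With $v\eqdef(\mI-\mZ)^{-1}h_n$, it follows that
\begin{align*}
0\le\E_{n+1}\norm{u-(\mI-\mP_{n+1})v}^2
&=\E_{n+1}\norm{u}^2-2\langle h_n,v\rangle+v^\top(\mI-\mZ)v\\
&=\E_{n+1}\norm{h_{n+1}}^2+\norm{h_n}^2-h_n^\top(\mI-\mZ)^{-1}h_n\enspace.
\end{align*}
Taking expectations gives
\begin{equation}\label{eq:ladder}
\E\norm{h_{n+1}}^2\ge\E\left[h_n^\top\mZ(\mI-\mZ)^{-1}h_n\right]\enspace.
\end{equation}

Next we prove by backward induction on $n$ that
\begin{equation}\label{eq:induct}
\sum_{k=n}^t\binom tk\E\norm{h_k}_{\mZ^{-1}}^2\ge\binom tnF_n\,\E\norm{h_n}^2\enspace.
\end{equation}
For $n=t$ this holds because $\mZ^{-1}\succeq\mI$. If it holds for $n+1$, then by~\eqref{eq:ladder} the left-hand side of~\eqref{eq:induct} is at least
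\[
\binom tn\,\E\left[h_n^\top\left(\mZ^{-1}+\frac{t-n}{n+1}F_{n+1}\,\mZ(\mI-\mZ)^{-1}\right)h_n\right]\enspace.
\]
By~\eqref{eq:rec}, every eigenvalue of the matrix in parentheses is at least $F_n$. This proves~\eqref{eq:induct}.

Combining the case $n=0$ with~\eqref{eq:hoeffding} and~\eqref{eq:Edef} gives $\mathcal E\ge F_0\norm{\E z}^2\ge F_0\,\mathcal E^2$. Thus $\mathcal E\le1/F_0$, and~\eqref{eq:reform} gives the first claim. The second follows from Theorem~\ref{thm:lower}.
\end{proof}

\subsection{Comparing the sublinear and linear regimes}

The recursion~\eqref{eq:rec} contains both the sublinear and the linear rate, and it shows where the first one ends.

\begin{corollary}\label{cor:regimes}
The following hold.
\begin{enumerate}
\item For all $t\ge1$ we have $\ \dfrac{\sigma}{4t+2}\le R_t(0)\le\dfrac{\sigma}{4t}$.
\item We have $R_t(\rho)=R_t(0)$ if and only if $\rho\le\dfrac{2R_t(0)}{1+R_t(0)}$. This threshold is asymptotic to $\dfrac{\sigma}{2t}$.
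\item For fixed $\rho\in(0,1)$ and $t\to\infty$ we have $R_t(\rho)=(1+o(1))\,\rho(1-\rho)^t$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first item follows from Lemma~\ref{lem:somos} in the appendix.

For the second, let $F_n$ be given by~\eqref{eq:rec0}. When $\rho=0$, the unique minimizer in~\eqref{eq:rec} is $\theta_n=2/(1+F_n)$. Backward induction in~\eqref{eq:rec0} shows that $F_n$ decreases in $n$, so $\theta_0$ is the smallest of these minimizers. If $\rho\le\theta_0$, the constraint changes nothing. If $\rho>\theta_0$, the constraint cannot decrease $F_1$ and it excludes $\theta_0$, so it strictly increases $F_0$.

For the third, let $B_n\eqdef\binom tn\rho^n(1-\rho)^{t-n}$. Given $\theta_0,\ldots,\theta_t$ as in~\eqref{eq:unrolled}, let
\[
u_j\eqdef\frac{\theta_j(1-\rho)}{\rho(1-\theta_j)}\ge\frac{\theta_j}{\rho}\ge1\quad\text{for }j<t\enspace,\qquad U_n\eqdef\prod_{j<n}u_j\enspace.
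\]
The sum in~\eqref{eq:unrolled}, multiplied by $\rho(1-\rho)^t$, equals $\sum_nB_n\,\rho U_n/\theta_n$. Letting $\theta_j\to\rho$ for all $j<t$ shows that $\rho(1-\rho)^tF_0\le1$. Conversely, fix $\epsilon\in(0,1)$. If $n<t$ and $\rho U_n/\theta_n<1-\epsilon$, then $U_n<1/\rho$ and $u_n>1/(1-\epsilon)$. This can happen for at most $1+\log(1/\rho)/\epsilon$ values of $n$. Since $\max_nB_n\to0$, we obtain $\liminf_t\rho(1-\rho)^tF_0\ge1-\epsilon$.
\end{proof}

For example, $R_1(0)=1/3$ and $R_2(0)=0.1853\ldots$, whereas coordinate descent on $\mI_{t+1}$ gives the lower bounds $1/4$ and $4/27=0.1481\ldots$.

\section{Specialized theory for single column sketches}
\label{sec:single}

The sketches in Theorem~\ref{thm:lower} have many columns. Here we take $\tau=1$, as in~\cite[Section~7]{GIG21}. The main example is coordinate descent (CD)~\cite{LL10}, in which $\mW=\mA$ and $\mS=e_i$ with probability $\mA_{ii}/\Trace(\mA)$. For CD,
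\begin{equation}\label{eq:CD}
\E[\mH_\mS]=\frac{\mI}{\Trace(\mA)}\enspace,\qquad\mZ=\frac{\mA}{\Trace(\mA)}\enspace,\qquad\err(w)=\frac{\norm{\mA w-b}^2}{\Trace(\mA)\norm{w^0-w^*}_\mA^2}\enspace.
\end{equation}

We first bound the expected projection for a Poisson sample of vectors. Let
\[
\ell(y)\eqdef\frac{\log(1+y)}{y}=\int_0^1\frac{du}{1+uy}\enspace.
\]

\begin{lemma}[Resolvent bound]\label{lem:poisson}
Let $\Lambda$ be a finite measure on a bounded subset of $\R^m\setminus\{0\}$, and let $\mK\eqdef\int gg^\top\Lambda(dg)$. Consider a Poisson process of vectors whose intensity is finite and at least $g^\top\ell(\mK)g\;\Lambda(dg)$. Let $\mQ$ be the orthogonal projector onto the orthogonal complement of their span. Then
\[
\E[\mQ]\preceq(\mI+\mK)^{-1}\enspace.
\]
\end{lemma}
\begin{proof}
Extra vectors only decrease $\mQ$, so we may assume that the intensity equals $g^\top\ell(\mK)g\;\Lambda(dg)$. Let $\mGa_u\eqdef(\mI+u\mK)^{-1}$. Since $\int_0^1\mGa_u\,du=\ell(\mK)$, we can realize the vectors as the first components of a Poisson process of pairs $(g,u)$, with $u\in[0,1]$ and intensity $g^\top\mGa_ug\;\Lambda(dg)\,du$.

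Regard $u$ as time. Start from $\mB_0=\mI$, and at each point $(g,u)$ multiply the current matrix on the left by
\[
\mT_{g,u}\eqdef\mI-\frac{\mGa_ugg^\top}{g^\top\mGa_ug}\enspace.
\]
Let $\mB_u$ be the result at time $u$. The factors and the jump rate are bounded, so $\mY_u\eqdef\E[\mB_u\mB_u^\top]$ is finite and solves the linear differential equation
\begin{align*}
\frac{d\mY_u}{du}&=\int g^\top\mGa_ug\,\big(\mT_{g,u}\mY_u\mT_{g,u}^\top-\mY_u\big)\,\Lambda(dg)\\
&=-\mGa_u\mK\mY_u-\mY_u\mK\mGa_u+\int\frac{g^\top\mY_ug}{g^\top\mGa_ug}\;\mGa_ugg^\top\mGa_u\,\Lambda(dg)\enspace,\qquad\mY_0=\mI\enspace.
\end{align*}
If we substitute $\mGa_u$ for $\mY_u$, the right-hand side becomes $-\mGa_u\mK\mGa_u=d\mGa_u/du$. By uniqueness, $\mY_1=\mGa_1$.

Each sampled vector satisfies $g^\top\mQ=0$, and thus $\mT_{g,u}\mQ=\mQ$. Hence $\mB_1\mQ=\mQ$ and $\mQ=\mB_1\mQ\mB_1^\top\preceq\mB_1\mB_1^\top$. Taking expectations finishes the proof.
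\end{proof}

To return to a fixed number $t\ge2$ of sketches, let $s\eqdef t-t^{2/3}$, and let $N$ be a Poisson variable with mean $s$ that is independent of the sketches. Chebyshev's inequality gives $\mathbb P[N\le t]\ge1-s/t^{4/3}>s/t$. For any nonnegative quantity $Y_n$ that is determined by the first $n$ sketches and is nonincreasing in $n$, we have
\begin{equation}\label{eq:depoisson}
\E[Y_t]\le\frac{\E[Y_N]}{\mathbb P[N\le t]}\le\frac ts\,\E[Y_N]\enspace.
\end{equation}

\subsection{The limiting curve}

Let $q_*=1.59362\ldots$ be the positive root of $q=2(1-e^{-q})$, and let
\[
c_*\eqdef\frac{q_*}{2\sqrt{e^{q_*}-1}}=0.40237\ldots\enspace.
\]
The derivative of $(e^q-1)/q^2$ has the sign of $q-2(1-e^{-q})$. This function therefore decreases on $(0,q_*]$, where it reaches the value $1/(4c_*^2)$, and increases afterwards. Also, for $\eta>0$, the function $p/(1+\eta p^2)$ increases up to $p=\eta^{-1/2}$ and then decreases. Thus, for $\alpha\ge0$,
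\begin{equation}\label{eq:Psi}
\Psi(\alpha)\eqdef\sup_{p,q>\alpha}\frac{p}{1+p^2(e^q-1)/q^2}=
\begin{cases}
c_*&\text{if }\alpha\le2c_*\enspace,\\
\alpha/\big(1+\alpha^2/(4c_*^2)\big)&\text{if }2c_*\le\alpha\le q_*\enspace,\\
\alpha e^{-\alpha}&\text{if }\alpha\ge q_*\enspace.
\end{cases}
\end{equation}
Define $R_t^{\rm col}(\rho)$ and $R_t^{\rm CD}(\rho)$ like $R_t(\rho)$, with the supremum restricted to single column sketches and to CD, respectively.

\begin{theorem}\label{thm:single}
For $t\ge2$ and $s=t-t^{2/3}$ we have $R_t^{\rm col}(\rho)\le t\,\Psi(\rho s)/s^2$. Furthermore, for every fixed $\alpha\ge0$,
\[
\lim_{t\to\infty}t\,R_t^{\rm col}(\alpha/t)=\lim_{t\to\infty}t\,R_t^{\rm CD}(\alpha/t)=\Psi(\alpha)\enspace.
\]
\end{theorem}
\begin{proof}
\emph{Upper bound.} We have $\mP_\mS=aa^\top$, where $a$ is a unit vector or zero, and $\E[aa^\top]=\mZ$. Let
\[
\eta\eqdef s^2\inf_{q>\rho s}\frac{e^q-1}{q^2}\enspace.
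\]
For every eigenvalue $\theta$ of $\mZ$, letting $q\to s\theta$ shows that $\log(1+\eta\theta^2)\le s\theta$. Let $\Lambda$ be the law of $g=\sqrt\eta\,\mZ^{1/2}a$, restricted to $g\ne0$. Then $\mK=\eta\mZ^2$ and
\[
g^\top\ell(\mK)g=a^\top\mZ^{-1}\log(\mI+\eta\mZ^2)\,a\le s\enspace.
\]
The first $N$ sketches yield a Poisson process with intensity $s\Lambda$. By Lemma~\ref{lem:poisson} and~\eqref{eq:Psi},
\[
\E\norm{\mQ_N\mZ^{1/2}x^0}^2\le\sup_{\theta\ge\rho}\frac{\theta}{1+\eta\theta^2}=\frac{\Psi(\rho s)}{s}\enspace.
\]
Now~\eqref{eq:reform} and~\eqref{eq:depoisson} give the first claim. Since $\Psi$ is continuous and $s/t\to1$, it follows that $\limsup_t tR_t^{\rm col}(\alpha/t)\le\Psi(\alpha)$.

\emph{Lower bound.} Fix $p,q>\alpha$. Let $m=\lceil t/q\rceil$, let $v=(1,\ldots,1)^\top/\sqrt m$, and consider CD with
\[
\mA=q\mI+(p-q)vv^\top\qquad\text{and}\qquad w^0-w^*=v\enspace.
\]
Then $\Trace(\mA)=t+O(1)$, so that $\lambda_{\min}(\mZ)=\min\{p,q\}/\Trace(\mA)\ge\alpha/t$ for large $t$.

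The diagonal of $\mA$ is constant, so the coordinates are sampled uniformly. Let $\phi$ be the fraction of coordinates that are missed by all $t$ sketches. Its mean is $(1-1/m)^t$. Its variance is at most $1/m$, because the events of missing two different coordinates are negatively correlated. Hence $\phi\to e^{-q}$ in probability.

Let $u$ be equal to $v$ on the missed coordinates and zero elsewhere. Every $w\in\cK_t$ agrees with $w^0$ on the missed coordinates, and so
\[
\phi=\langle u,w-w^*\rangle\le\norm{\mA^{-1}u}\,\norm{\mA w-b}\enspace.
\]
Since $\langle u,v\rangle=\norm{u}^2=\phi$, we have $\norm{\mA^{-1}u}^2=\phi^2/p^2+\phi(1-\phi)/q^2$. Using $\norm{v}_\mA^2=p$ in~\eqref{eq:CD}, we find that whenever $\phi>0$,
\[
\err(w)\ge\frac1{\Trace(\mA)}\cdot\frac{p}{1+p^2(\phi^{-1}-1)/q^2}\qquad\text{for all }w\in\cK_t\enspace.
\]
Let $t\to\infty$ and then take the supremum over $p$ and $q$. This gives $\liminf_t tR_t^{\rm CD}(\alpha/t)\ge\Psi(\alpha)$. The theorem follows because $R_t^{\rm CD}\le R_t^{\rm col}$.
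\end{proof}

Rank one perturbations of the identity also serve as test matrices in~\cite{Tu17,GHRS18}. For $\alpha=0$, the worst one has $p=2c_*$ and $q=q_*$, so its condition number is below $2$.

\subsection{Consequences for coordinate descent}

Let $\rho=\lambda_{\min}(\mA)/\Trace(\mA)$, and let $\kappa$ be the condition number of $\mA$. In~\cite[Corollary~7.2]{GIG21}, the expectation of $\norm{\mA w^t-b}^2/\norm{w^0-w^*}_\mA^2$ is bounded by $4\Trace(\mA)/t$ with momentum, and by $\lambda_{\max}(\mA)e^{-\rho t}$ without it. By Theorem~\ref{thm:single}, as $t\to\infty$ with $\rho t$ fixed, the optimal guarantee is
\[
c_*\,\frac{\Trace(\mA)}{t}\quad\text{if }\rho t\le2c_*\enspace,\qquad\text{and}\qquad\lambda_{\min}(\mA)\,e^{-\rho t}\quad\text{if }\rho t\ge q_*\enspace.
\]
The sublinear regime thus ends at precision $\lambda_{\min}(\mA)/2$. On the scale of~\cite[Corollary~7.3]{GIG21} this is $\hat\epsilon=1/(2\kappa)$, while the range given there ends near $4/\kappa$ for large $\kappa$.

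A single column may be repeated $\tau$ times. So for every fixed sketch size, the optimal asymptotic constant lies between $c_*$ and $\sigma/4$, which differ by less than $3.3\%$. We do not know its value for fixed $\tau\ge2$.

\section{Leaving the span}
\label{sec:info}

A lower bound must restrict the method somehow, since otherwise it could return $\mA^{-1}b$. With parameters that do not depend on $b$, the iteration~\eqref{eq:mom} obeys a second restriction: it reads $b$ only through $\mS_k^\top b$. Here we keep this restriction and drop the span condition.

\begin{definition}
A {\bf sketched data method} is any rule, possibly randomized, that computes $w^t$ from $\mA$, $\mW$, $\cD$, $w^0$ and the pairs $(\mS_k,\mS_k^\top b)$ for $k\le t$.
\end{definition}

For these methods the identity matrix is asymptotically the worst case. The proof combines Lemma~\ref{lem:poisson} with a rescaling in the style of Forster~\cite{For02}. Its last inequality is modeled on the square root measurement of quantum information theory~\cite{HW94}.

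\begin{theorem}\label{thm:info}
Let $t\ge2$ and $s=t-t^{2/3}$. There is a sketched data method such that, for every problem with a finitely supported single column sketch,
\[
\E[\err(w^t)]\le\frac{t}{es^2}=\frac{1+o(1)}{et}\enspace.
\]
Conversely, every sketched data method has $\E[\err(w^t)]\ge\frac1{e(t+1)}$ on some CD problem.
\end{theorem}
\begin{proof}
For the lower bound, take $\mA=\mI_{t+1}$, $w^0=0$ and $b=\pm e_1$. The first coordinate is missed with probability $(1-\frac1{t+1})^t\ge1/e$, and the two signs then give the same data. The average of $(w_1-1)^2$ and $(w_1+1)^2$ is at least one, so by~\eqref{eq:CD} the claim holds for one of the signs.

For the upper bound, note that the data determine $\mS_k^\top(\mA w^0-b)=(\mW^{-1/2}\mA\mS_k)^\top x^0$, and hence the orthogonal projection of $x^0$ onto $V_t$. Assign to each possible sequence of $t$ sketches a matrix $\mG$ that vanishes on $V_t^\perp$. Then $w^t=w^0-\mW^{-1/2}\mG x^0$ is a sketched data method, and $x^t=(\mI-\mG)x^0$. Let
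\[
L(\mG,\mSi)\eqdef\E\Trace\big(\mZ(\mI-\mG)\mSi(\mI-\mG)^\top\big)\enspace.
\]
By Lemma~\ref{lem:reform}, $\E[\err(w^t)]$ is at most the maximum of $L(\mG,\mSi)$ over the compact convex set of matrices $\mSi\succeq0$ with unit trace. The function $L$ is linear in $\mSi$. It is convex in the assignment $\mG$, which ranges over a finite dimensional space. We will show that
\begin{equation}\label{eq:bayes}
\inf_\mG L(\mG,\mSi)\le\frac{\Trace(\mSi)}{es\,\mathbb P[N\le t]}\qquad\text{for all }\mSi\succeq0\enspace.
\end{equation}
Since $\mathbb P[N\le t]>s/t$, the minimax theorem~\cite{Sio58} then provides an assignment $\mG$, independent of $b$, with the required guarantee.

Because $L(\mG,\mSi)\le L(\mG,\mSi+\epsilon\mI)$, it suffices to prove~\eqref{eq:bayes} for $\mSi\succ0$. List the nonzero values of $\mP_\mS$ as $a_ia_i^\top$, with unit vectors $a_i$ and probabilities $\pi_i>0$, and let $g_i\eqdef\mSi^{1/2}a_i$. Let $\mQ'_n$ be the orthogonal projector onto $(\mSi^{1/2}V_n)^\perp$. The matrix $\mG=\mSi^{1/2}(\mI-\mQ'_t)\mSi^{-1/2}$ vanishes on $V_t^\perp$, and it gives
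\begin{equation}\label{eq:Lval}
L(\mG,\mSi)=\sum_i\pi_i\,g_i^\top\E[\mQ'_t]\,g_i\enspace.
\end{equation}

Next we choose the measure in Lemma~\ref{lem:poisson}. For weights $\omega_i>0$, let $\mK\eqdef\sum_i\omega_ig_ig_i^\top$, which is positive definite because $\mZ\succ0$. Consider
\[
J(\omega)\eqdef\Trace\Phi(\mK)-s\sum_i\pi_i\log\omega_i\enspace,\qquad\text{where}\quad\Phi(y)\eqdef\int_0^y\ell(u)\,du\enspace.
\]
We have $\Phi\ge0$, and $\Phi(y)\ge\frac12(\log y)^2$ for $y\ge1$. On a sublevel set of $J$, the weights are therefore bounded above, and then also bounded away from zero. So $J$ has a minimizer, at which
\[
\omega_i\,g_i^\top\ell(\mK)g_i=s\pi_i\qquad\text{for all }i\enspace.
\]
Lemma~\ref{lem:poisson} with $\Lambda=\sum_i\omega_i\delta_{g_i}$ now gives $\E[\mQ'_N]\preceq(\mI+\mK)^{-1}$.

Let $c\eqdef\sqrt{1-1/e}$. Using the inequality $uv\le\frac14(cu+v/c)^2$ and then Lemma~\ref{lem:scalar}, we obtain
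\[
s\sum_i\pi_i\,g_i^\top\E[\mQ'_N]g_i
\le\sum_i\omega_i\big(g_i^\top\ell(\mK)g_i\big)\big(g_i^\top(\mI+\mK)^{-1}g_i\big)
\le\frac1e\sum_i\omega_i\big(g_i^\top\mK^{-1/2}g_i\big)^2\enspace.
\]
Since $\norm{a_i}=1$, we have $g_i^\top\mK^{-1/2}g_i\le\norm{\mSi^{1/2}\mK^{-1/2}g_i}$. The last sum is thus at most
\[
\sum_i\omega_i\,g_i^\top\mK^{-1/2}\mSi\mK^{-1/2}g_i=\Trace(\mSi)\enspace.
\]
Together with~\eqref{eq:depoisson} and~\eqref{eq:Lval}, this proves~\eqref{eq:bayes}.
\end{proof}

Since $1/e<c_*$, staying in the span has a strictly positive cost, even for CD.

The proof in fact bounds $\E\norm{x^t}_\mZ^2$, which gives it a statistical reading. Consider noiseless linear regression with $t$ samples, a parameter of norm at most one, and unit norm covariates drawn from a known finitely supported distribution. The worst case, over all such distributions, of the minimax squared prediction error is $(1+o(1))/(et)$.

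\begin{thebibliography}{MMNK26}
\small
\bibitem[BBG20]{BBG20} R.~Berthier, F.~Bach and P.~Gaillard. Tight nonparametric convergence rates for stochastic gradient descent under the noiseless linear model. \emph{NeurIPS}, 2020.
\bibitem[CETW25]{CETW25} Y.~Chen, E.~N.~Epperly, J.~A.~Tropp and R.~J.~Webber. Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations. \emph{Comm. Pure Appl. Math.}, 2025.
\bibitem[DD26a]{DD26a} M.~Derezi\'nski and X.~Dong. Last-iterate convergence of randomized Kaczmarz and SGD with greedy step size. arXiv:2604.09909, 2026.
\bibitem[DD26b]{DD26b} M.~Derezi\'nski and X.~Dong. How AI settled the complexity of the oldest SGD algorithm. arXiv:2606.29593, 2026.
\bibitem[DY24]{DY24} M.~Derezi\'nski and J.~Yang. Solving dense linear systems faster than via preconditioning. \emph{STOC}, 2024.
\bibitem[Dro17]{Dro17} Y.~Drori. The exact information-based complexity of smooth convex minimization. \emph{J. Complexity} 39, 2017.
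\bibitem[ES81]{ES81} B.~Efron and C.~Stein. The jackknife estimate of variance. \emph{Ann. Statist.} 9, 1981.
\bibitem[Fin03]{Fin03} S.~R.~Finch. \emph{Mathematical Constants}. Cambridge University Press, 2003.
\bibitem[For02]{For02} J.~Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. System Sci.} 65, 2002.
\bibitem[GIG21]{GIG21} N.~Gazagnadou, M.~Ibrahim and R.~M.~Gower. \texttt{RidgeSketch}: A fast sketching based solver for large scale ridge regression. arXiv:2105.05565, 2021.
\bibitem[GHRS18]{GHRS18} R.~M.~Gower, F.~Hanzely, P.~Richt\'arik and S.~Stich. Accelerated stochastic matrix inversion: General theory and speeding up BFGS rules for faster second-order optimization. arXiv:1802.04079, 2018.
\bibitem[GR15]{GR15} R.~M.~Gower and P.~Richt\'arik. Randomized iterative methods for linear systems. \emph{SIAM J. Matrix Anal. Appl.} 36, 2015.
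\bibitem[HW94]{HW94} P.~Hausladen and W.~K.~Wootters. A `pretty good' measurement for distinguishing quantum states. \emph{J. Modern Optics} 41, 1994.
\bibitem[Hoe48]{Hoe48} W.~Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 1948.
\bibitem[KNJK18]{KNJK18} R.~Kidambi, P.~Netrapalli, P.~Jain and S.~M.~Kakade. On the insufficiency of existing momentum schemes for stochastic optimization. \emph{ICLR}, 2018.
\bibitem[KF16]{KF16} D.~Kim and J.~A.~Fessler. Optimized first-order methods for smooth convex minimization. \emph{Math. Program.} 159, 2016.
\bibitem[LL10]{LL10} D.~Leventhal and A.~S.~Lewis. Randomized methods for linear constraints: Convergence rates and conditioning. \emph{Math. Oper. Res.} 35, 2010.
\bibitem[LR20]{LR20} N.~Loizou and P.~Richt\'arik. Momentum and stochastic momentum for stochastic gradient, Newton, proximal point and subspace descent methods. \emph{Comput. Optim. Appl.} 77, 2020.
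\bibitem[LS03]{LS03} R.~Lyons and J.~E.~Steif. Stationary determinantal processes: Phase multiplicity, Bernoullicity, entropy, and domination. \emph{Duke Math. J.} 120, 2003.
\bibitem[MMNK26]{MMNK26} D.~Morwani, A.~Meterez, P.~Nair and S.~Kakade. Compute efficiency and serial runtime tradeoffs for stochastic momentum methods. arXiv:2606.19179, 2026.
\bibitem[MDK20]{MDK20} M.~Mutn\'y, M.~Derezi\'nski and A.~Krause. Convergence analysis of block coordinate algorithms with determinantal sampling. \emph{AISTATS}, 2020.
\bibitem[Nem92]{Nem92} A.~S.~Nemirovsky. Information-based complexity of linear operator equations. \emph{J. Complexity} 8, 1992.
\bibitem[RT20]{RT20} P.~Richt\'arik and M.~Tak\'a\v{c}. Stochastic reformulations of linear systems: Algorithms and convergence theory. \emph{SIAM J. Matrix Anal. Appl.} 41, 2020.
\bibitem[Sin+04]{Sin04} B.~Sinopoli, L.~Schenato, M.~Franceschetti, K.~Poolla, M.~I.~Jordan and S.~S.~Sastry. Kalman filtering with intermittent observations. \emph{IEEE Trans. Automat. Control} 49, 2004.
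\bibitem[Sio58]{Sio58} M.~Sion. On general minimax theorems. \emph{Pacific J. Math.} 8, 1958.
\bibitem[SV09]{SV09} T.~Strohmer and R.~Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.} 15, 2009.
\bibitem[Tu+17]{Tu17} S.~Tu, S.~Venkataraman, A.~C.~Wilson, A.~Gittens, M.~I.~Jordan and B.~Recht. Breaking locality accelerates block Gauss--Seidel. \emph{ICML}, 2017.
\end{thebibliography}

\appendix
\section{Auxiliary lemmas}

\begin{lemma}\label{lem:somos}
For all $t\ge1$, the recursion~\eqref{eq:rec0} satisfies $4t\le\sigma F_0\le4t+2$.
\end{lemma}
\begin{proof}
Let $\sigma_n\eqdef\prod_{j\ge1}(n+j)^{2^{-j}}$. Then $\sigma_0=\sigma$ and $\sigma_n^2=(n+1)\sigma_{n+1}$. We also have $n+1\le\sigma_n\le n+2$, where the upper bound is the inequality of arithmetic and geometric means. In terms of $f_n\eqdef\sigma_nF_n$ and $k\eqdef t-n$, the recursion reads
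\[
f_t=\sigma_t\enspace,\qquad f_n=\sigma_n+\sqrt{4k\,f_{n+1}}\enspace.
\]

We first show by backward induction that $f_n\le4t-2n+2$. This holds for $n=t$, and the inductive step is
\[
f_n\le n+2+\sqrt{4k(4k+2n)}\le n+2+4k+n=4t-2n+2\enspace.
\]

For $t=1$ and $t=2$, the lower bound follows from $F_0=3$ and $F_0=5.39\ldots$, respectively. For $t\ge3$ we show that $f_n\ge4t-3n$, which holds for $n=t$. The inductive step requires $\sigma_n+\sqrt{4k(4k+n-3)}\ge4k+n$, that is,
\[
4k-\sqrt{4k(4k+n-3)}\le\sigma_n-n\enspace.
\]
For $n\ge2$ the left-hand side is at most $1\le\sigma_n-n$. For $n\le1$ it equals $(3-n)/\big(1+\sqrt{1-(3-n)/(4k)}\big)$, which decreases in $k$. When $n=1$, it is thus at most $4-\sqrt8<1.2<\sigma^2-1=\sigma_1-1$. When $n=0$ we have $k=t\ge3$, and it is at most $12-\sqrt{108}<1.61<\sigma$.
\end{proof}

\begin{lemma}\label{lem:scalar}
Let $c=\sqrt{1-1/e}$. For all $y>0$,
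\[
c\,\ell(y)+\frac{1}{c(1+y)}\le\frac{2}{\sqrt{ey}}\enspace.
\]
\end{lemma}
\begin{proof}
Multiply by $y$ and substitute $y=u^2$. We must show that, for $u\ge0$,
\[
\varphi(u)\eqdef\frac{2u}{\sqrt e}-c\log(1+u^2)-\frac{u^2}{c(1+u^2)}\ge0\enspace.
\]
Let $u_0\eqdef\sqrt{e-1}$, so that $c=u_0/\sqrt e$. Then $\varphi(0)=\varphi(u_0)=0$ and
\[
\varphi'(u)=\frac{2\,(u-u_0)\,(u^3+2u-1/u_0)}{\sqrt e\,(1+u^2)^2}\enspace.
\]
The cubic factor is increasing and has a single root $u_1$, which lies in $(0,u_0)$. Hence $\varphi$ increases on $[0,u_1]$, decreases on $[u_1,u_0]$ and increases on $[u_0,\infty)$. It is therefore nonnegative.
\end{proof}

\end{document}
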